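# KFC Revisited: A Short Analysis for $k$-center Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns $k$-center clustering in which every cluster must contain each protected group in a proportion between given bounds. Groups may overlap. Harb and Lam (NeurIPS 2020) showed that their algorithm KFC, which meets these bounds in expectation, has approximation ratio $5$, and ratio $3$ when the facilities are the clients. We give a short, self-contained proof of their theorem. One counting argument yields both ratios, and one formula solves the algorithm's linear program. The proof has no case analysis on the greedy run and does not pass through the classical $k$-center problem. It draws on ideas of Gonzalez (1985), Bera et al. (NeurIPS 2019) and Bercea et al. (APPROX 2019).

## 1 Introduction and Prior Work

In classical $k$-center clustering, one opens $k$ centers so that every client is close to one of them. If centers are chosen among the clients, the greedy farthest-first rule of Gonzalez [5] is a $2$-approximation. If they come from a separate set of facilities, Hochbaum and Shmoys [7] obtain ratio $3$.

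Chierichetti et al. [3] added the requirement that clusters represent protected groups in balanced proportions. Bercea et al. [2] treated general upper and lower bounds for disjoint groups, and Bera et al. [1] let the groups overlap. Both papers choose centers without regard to fairness and then assign clients using a linear program. The algorithm KFC of Harb and Lam [6] follows this plan with greedy centers and a compressed linear program. See Funk et al. [4] for a recent account of the area.

Two earlier arguments are closest to ours. Harb and Lam try to enclose each optimal cluster in a ball around a greedy center. They distinguish whether or not the greedy rule visits every optimal cluster, derive both ratios within each case, and cite a claim of [1] for fairness. The simplest proof we know is instead assembled from [1, 2, 5, 7], in four steps:

1. Prove that greedy is a $3$-approximation for the classical problem, and a $2$-approximation when facilities and clients coincide.
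2. Bound the classical optimum by the fair optimum.
3. Move each optimal center to a nearby greedy center and bound the new radius. This takes one estimate for ratio $5$ and another for ratio $3$ [2, Lemma 7].
4. Check that merging fair clusters gives a solution of the linear program.

In this paper, Steps 1–3 are replaced by a single argument about as long as Step 1 alone: an optimal cluster that fits in no ball would force the optimum to have $k+1$ clusters. We keep Step 4 and prove it directly.

The earlier proof is already elementary, so the gain is one of economy and not a new technique. Counting $k+1$ clients is Gonzalez's idea, used here with a fixed threshold as in [7]. Reaching an optimal cluster through a nearby client appears in [2, Lemma 7], and the enclosing balls come from [6]. Merging fair clusters underlies [3] and is explicit in [1, Claim 5] and [2, Lemma 7]. Our proof invokes none of these results.

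## 2 Preliminaries

A metric space with distance $d$ contains a set $C$ of $N$ clients and a finite set $F$ of facilities. We write $B(x,\lambda)$ for the closed ball of radius $\lambda$ around $x$, $d(x,S)$ for the distance from $x$ to a set $S$, and $\sigma(u)$ for a facility nearest to the client $u$.

**Problem 1** (fair $k$-center; Problem 2 of [6]). We are given groups $C_1,\dots,C_l\subseteq C$, possibly overlapping, and numbers $\beta_a\le\alpha_a$ for $a\in[l]=\{1,\dots,l\}$. A set $P\subseteq C$ is *fair* if

$$\beta_a|P|\;\le\;|P\cap C_a|\;\le\;\alpha_a|P|\qquad\text{for all }a\in[l].$$

Find $S\subseteq F$ with $|S|=k$ and a map $\phi:C\to S$, with every cluster $\phi^{-1}(j)$ fair, minimizing $\max_{v\in C}d(v,\phi(v))$.

We assume the instance has a solution and fix an optimal one, of radius $\lambda^*$. Its nonempty clusters are the *optimal clusters*. There are at most $k$ of them, and each has diameter at most $2\lambda^*$.

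## 3 Definitions and Algorithm

We recall the algorithm of [6]. Fix centers $S$ and a radius $\lambda$.

**Definition 1.** The *type* of a client $v$ is the pair $(c,A)$, where $c=\{a: v\in C_a\}$ and $A=\{j\in S: d(v,j)\le\lambda\}$. Let $L(c,A)$ be the set of clients of type $(c,A)$.

In the language of [6], $c$ is the signature of $v$ and $A$ indexes its joiner.

**Definition 2.** The *frequency-distributor LP* has a variable $x_{c,A,j}\ge0$ for each nonempty $L(c,A)$ and each $j\in A$. Its constraints are

$$\beta_a\sum_{(c,A):\,j\in A}x_{c,A,j}\;\le\sum_{(c,A):\,j\in A,\ a\in c}x_{c,A,j}\;\le\;\alpha_a\sum_{(c,A):\,j\in A}x_{c,A,j}\qquad(j\in S,\ a\in[l]),\tag{1}$$

$$\sum_{j\in A}x_{c,A,j}=|L(c,A)|\qquad(L(c,A)\neq\emptyset).\tag{2}$$

We call $\lambda$ *feasible* if every client is within $\lambda$ of $S$ and this LP has a solution.

**Algorithm 1** (KFC, with tolerance $\epsilon>0$).

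1. Pick any client $u_1$ and open $\sigma(u_1)$. For $t=2,\dots,k$, pick a client $u_t$ farthest from the open centers and open $\sigma(u_t)$. Let $S$ be the set of open centers, padded arbitrarily to size $k$.
2. Set $lo=0$ and $hi=2\max_{v\in C,\,j\in S}d(v,j)$.
3. While $hi-lo>\epsilon$, test the midpoint. It replaces $hi$ if it is feasible, and $lo$ otherwise.
4. Return $hi$, with a solution $x$ of the LP at that radius.

Ties are broken arbitrarily. Appendix A compares this description with the pseudocode of [6] and shows how to remove $\epsilon$.

### 3.1 Randomized Assignment

Each client of type $(c,A)$ is sent to the center $j\in A$ with probability $x_{c,A,j}/|L(c,A)|$. By (2), these probabilities sum to $1$. By the definition of $A$, the cost never exceeds the returned radius.

If $Q_j$ is the resulting cluster at $j$, the sums in (1) equal $\mathbb E|Q_j|$ and $\mathbb E|Q_j\cap C_a|$. Hence

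$$\beta_a\,\mathbb E|Q_j|\;\le\;\mathbb E|Q_j\cap C_a|\;\le\;\alpha_a\,\mathbb E|Q_j|.$$

This is the fairness guarantee established in [6], and we call it *fairness in expectation*. A single draw may violate the bounds.

## 4 Analysis

### 4.1 $5$-Approximation and $3$-Approximation

**Theorem 1** (Harb and Lam). *Let $R=3\lambda^*$ if $F=C$, and $R=5\lambda^*$ otherwise. Every $\lambda\ge R$ is feasible for the greedy centers $S$. Algorithm 1 therefore yields a clustering of cost at most $R+\epsilon$ that is fair in expectation.*

*Proof.* Put $\delta=0$ if $F=C$ and $\delta=\lambda^*$ otherwise, so that $R=3\lambda^*+2\delta$. Every client $u$ has $d(u,\sigma(u))\le\delta$: its optimal center is a facility within $\lambda^*$, and if $F=C$ then $u$ is itself a facility.

**Every optimal cluster $P$ lies in $B(j,R)$ for some $j\in S$.** Let $w$ be the center of $P$ if $F=C$, and any member of $P$ otherwise. Then $w$ is a client and $P\subseteq B(w,\lambda^*+\delta)$. If the claim fails for $P$, the triangle inequality gives

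$$d(w,S)>2\lambda^*+\delta.$$

Once greedy picks $u_t$, the whole optimal cluster of $u_t$ is within $2\lambda^*+\delta$ of the open center $\sigma(u_t)$. So this cluster does not contain $w$. Nor does greedy pick from it again, because $w$ remains farther from the open centers than any of its members. Thus $u_1,\dots,u_k,w$ lie in $k+1$ different optimal clusters, a contradiction.

**If every optimal cluster lies in some ball $B(j,\lambda)$ with $j\in S$, then $\lambda$ is feasible.** Send each optimal cluster, whole, to such a center. Let $Q_j$ be the set of clients sent to $j$, and put

$$x_{c,A,j}=|L(c,A)\cap Q_j|.$$

Every client of type $(c,A)$ goes to a center in $A$. Therefore (2) holds, and the sums in (1) are $|Q_j|$ and $|Q_j\cap C_a|$. So (1) is the sum of the fairness inequalities of the optimal clusters sent to $j$.

Together, the two claims show that every $\lambda\ge R$ is feasible, so the search keeps $lo\le R$. The initial $hi$ is feasible by the second claim, and $hi$ stays feasible. At the end $hi\le lo+\epsilon\le R+\epsilon$, and Section 3.1 supplies the clustering. $\qquad\blacksquare$

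## 5 Conclusion

Both ratios of KFC follow from one observation: if some optimal cluster ends up in no ball of radius $R$, then greedy never visited any optimal cluster twice, and also missed one. Fairness enters only through the fact that its inequalities can be added, so overlapping groups need no special treatment. Appendix B shows that the constants $3$ and $5$ cannot be lowered for this algorithm.

## Appendix A: Variants of the Algorithm

**The greedy rule.** The pseudocode of [6] calls a greedy routine without spelling it out. We use the rule described in the proof of their Theorem 1, which picks clients and opens their nearest facilities.

One could instead pick each client farthest from the previously picked *clients*, and the same argument applies. Indeed, $d(w,S)>2\lambda^*+\delta$ gives $d(w,u_t)>2\lambda^*$ for every $t$, while the optimal cluster of $u_t$ lies within $2\lambda^*$ of $u_t$.

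**The stopping rule.** The loop in [6] also waits until its latest guess is feasible, and returns that guess, which is then $hi$. Our invariants are unaffected, so the bound holds whenever that loop stops. We omit the wait because, in exact arithmetic, it can last forever if $hi$ is the least feasible radius.

**Removing $\epsilon$.** Feasibility of $\lambda$ depends only on which of the $Nk$ distances $d(v,j)$, for $v\in C$ and $j\in S$, are at most $\lambda$. Let $\tau$ be the largest of these distances not exceeding $R$. By Theorem 1, $\tau$ exists, and it and all larger distances are feasible.

Binary search over the sorted distances finds a feasible entry that is first in the list or has an infeasible predecessor. This entry is at most $\tau\le R$, which gives ratios $3$ and $5$ with no additive error.

## Appendix B: The Constants Are Tight

Both examples lie on the real line and have $k=3$. Clients are red or blue, and the only fairness constraint is a lower bound $\beta$ on the red share.

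**Ratio $3$.** Let $F=C=\{-12,-9,-6,-3,0,3,4,5,6\}$, with $-12,-3,4$ red and $\beta=1/3$. Consecutive triples, centered at $-9,0,5$, show that $\lambda^*\le3$. Greedy may open $-6,6,-12$, in that order.

For $\lambda<9$, the four clients $3,4,5,6$ can reach no center other than $6$, and no red client other than $4$ can reach that center. Its red share is then at most $1/4$, so $\lambda$ is infeasible.

**Ratio $5$.** Let $C=\{-7,-5,-1,1,4,5\}$ and $F=\{-6,-4,0,4\}$, with $-7,-1,4$ red and $\beta=1/2$. Consecutive pairs, centered at $-6,0,4$, show that $\lambda^*\le1$. Greedy may pick $-5,5,-7$ and open $-4,4,-6$.

For $\lambda<5$, the three clients $1,4,5$ can reach no center other than $4$, and no red client other than $4$ can reach that center. Its red share is then at most $1/3$, so $\lambda$ is infeasible.
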